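# Observability of Fractional Nonlinear Systems with Mittag-Leffler Kernel and Worst-Case Error of High-Gain Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-gain observers for systems with the Atangana–Baleanu derivative have been designed in a triangular form that, for the ordinary and Caputo derivatives, is observable for every input. We ask whether this property survives when solutions are defined by the Atangana–Baleanu integral equation. In general it does not. For single-output $C^1$ systems with an additive input in each equation and a $C^1$ invertible instantaneous part, we determine all the systems that are observable for every input. In this class, a triangular system has the property exactly when it is linear up to output injection. Nevertheless, for globally Lipschitz triangular systems, the high-gain observer converges at the rate of the kernel once the gain is large. It needs no Hurwitz condition, and its transient and noise bounds do not grow with the gain. When the last nonlinearity ranges over time-dependent functions with a sufficiently large Lipschitz bound, no estimator has a better worst-case rate. Over that class, the infinite-gain limit of the observer is optimal at every instant within a factor of two, and exactly optimal if the other equations are affine in the unmeasured states.

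## 1. Introduction

The derivative of Atangana and Baleanu [1] has a bounded Mittag-Leffler function where the Caputo derivative has a power kernel. Its calculus and the associated integral are developed in [2]. Diethelm, Garrappa, Giusti and Stynes [3] showed that a differential equation with such a derivative, read literally, has a solution only if the vector field vanishes at the initial point. For other initial data one works with the associated integral equation, whose solutions jump at the initial time.

In integer-order control theory, a system is observable for every input if no input allows two initial states to produce the same output. Gauthier and Bornard [4] related this property to a triangular canonical form, and the theory was extended in [5, 6, 7]. That form is the basis of the high-gain observer [5], which converges as fast as desired at the price of peaking and noise amplification [8]. A much smaller class consists of the systems that are linear up to output injection [9].

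For the classical fractional derivatives, observability is studied in [10, 11], and a high-gain observer with Mittag-Leffler convergence is given in [12]. Cong, Tuan and Trinh [13] proved that a nontrivial solution of a Lipschitz Caputo equation of order $\alpha$ cannot approach an equilibrium like $t^{-\beta}$ with $\beta>\alpha$. This restricts observers whose error obeys such an equation, but not other ways of processing the measurements.

High-gain observers with the Atangana–Baleanu–Caputo (ABC) derivative were applied to a heat exchanger in [14]. Martínez-Fuentes and Delfín-Prieto [15] developed a Lyapunov method for ABC systems and applied it to the triangular form. They call an observer *Mittag-Leffler* if its error is bounded by $M[E_\alpha(-\hat c\,t^\alpha)]^d$. Under a Hurwitz condition, their argument gives $d=1/2$ and a constant $M$ that grows with the gain.

It does not seem to have been asked whether this triangular form is still observable. The purpose of this paper is to answer that question and to find how well the state can be estimated.

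Section 3 classifies the $C^1$ systems with full additive input and invertible instantaneous part that are observable for every input. Among the triangular ones, only those that are linear up to output injection remain. For analytic systems in companion form, one scalar input already destroys observability outside that class. Section 4 contains two inequalities. Section 5 uses them to improve the bound of [15] for Lipschitz triangular systems to $d=1$, with $M$ independent of the (large) gain and without the Hurwitz condition. It then proves a matching lower bound for all estimators, over a sufficiently large Lipschitz class.

## 2. Systems with Mittag-Leffler Kernel and Their Solutions

In this section we fix the notation and the notion of solution. Throughout, $0<\alpha<1$, $n\ge2$, $\|\cdot\|$ is the maximum norm, $*$ is convolution on $[0,t]$, and $I^\alpha$ is the Riemann–Liouville integral. With $B(\alpha)>0$ the usual normalization, put

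$$c=\frac{B(\alpha)}{1-\alpha},\qquad \lambda=\frac{\alpha}{1-\alpha},\qquad E(t)=E_\alpha(-\lambda t^\alpha),\qquad k=-E'.$$

The functions $E$ and $k$ are positive, $\int_0^tk=1-E(t)$, and $E(t)\sim t^{-\alpha}/(\lambda\Gamma(1-\alpha))$ as $t\to\infty$ [16].

**Definition 2.1.** For $v\in C[0,T]$ and $v^0\in\mathbb R$, let

$$\mathcal D[v;v^0]=c\,(v-k*v-Ev^0).\tag{1}$$

On vectors, $\mathcal D$ acts componentwise. □

If $v$ is absolutely continuous and $v^0=v(0)$, integration by parts shows that (1) is the ABC derivative $c\int_0^tE(t-s)v'(s)\,ds$.

**Lemma 2.1.** *Let $v,g\in C[0,T]$.*

*(i) $\mathcal D[v;v^0]=g$ if and only if $v=v^0+c^{-1}(g+\lambda I^\alpha g)$.*

*(ii) If $k*v+Ev^0\equiv0$, then $v^0=0$ and $v\equiv0$.*

**Proof.** The Abel equation $z=v^0+\lambda I^\alpha(v-z)$ has the unique continuous solution $z=k*v+Ev^0$ [16]. Taking $z=v-g/c$ gives (i). If $z\equiv0$, then $v^0=z(0)=0$ and $I^\alpha v\equiv0$, so $v\equiv0$. ■

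The expression $c^{-1}(g+\lambda I^\alpha g)$ is the Atangana–Baleanu integral ${}^{AB}I^\alpha g$.

**Definition 2.2.** A solution of ${}^{ABC}\mathcal D^\alpha x=f(t,x)$ with initial datum $x^0$ is a continuous function $x$ such that $\mathcal D[x;x^0]=f(\cdot,x)$. Equivalently, $x=x^0+{}^{AB}I^\alpha f(\cdot,x)$. □

**Remark 2.1.** All our results refer to this definition, which is the one under which the Laplace transform calculations of [15] apply to arbitrary initial data. One may regard the state as held at $x^0$ for $t<0$, with the jump to $x(0)$ included in the derivative. Outputs are recorded for $t\ge0$. If jumps are forbidden, then $f(0,x^0)=0$ [3]. For the triangular systems below, this constraint determines $x^0$ from the first value of the output, so there is no estimation problem.

Let $A$ be the shift matrix, $Ax=(x_2,\dots,x_n,0)^\intercal$, and let $Cx=x_1$. A map $\varphi$ is called *triangular* if $\varphi_j$ depends on $x$ only through $x_1,\dots,x_j$. The canonical form of [15, Section 6.2] is

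$$\mathcal D[x;x^0]=Ax+\varphi(x,u),\qquad y=Cx,\qquad \varphi\text{ triangular}.\tag{2}$$

## 3. On the Observability of ABC Systems for Every Input

**Definition 3.1.** A system is *observable for every input* if, for every $T>0$ and every continuous input on $[0,T]$, any two solutions on $[0,T]$ with the same output have the same initial datum. □

With the ordinary or the Caputo derivative, every triangular system has this property. Indeed, if the first $j$ components of the difference of two solutions vanish, so does the derivative of the $j$th, and hence so does the next component. This argument fails for (2), because $\mathcal D[0;v^0]=-cEv^0$ need not vanish.

### 3.1. A Canonical Form

Consider the system

$$\mathcal D[x;x^0]=f(x)+u,\qquad y=h(x),\qquad x,u\in\mathbb R^n,\quad y\in\mathbb R,\tag{3}$$

under the following hypothesis on its instantaneous part.

**(H)** The maps $f$ and $h$ are $C^1$, and $F(x)=x-f(x)/c$ is a $C^1$ diffeomorphism of $\mathbb R^n$. We write $J=F^{-1}$.

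For $C^1$ maps, (H) holds whenever $f$ has Lipschitz constant less than $c$. Equation (3) can be written as

$$F(x)=k*x+Ex^0+u/c.\tag{4}$$

In particular $x(0)=J(x^0+u(0)/c)$, so different initial data give different trajectories.

We need a geometric lemma.

**Lemma 3.1.** *Let $H\in C^1(\mathbb R^n)$ and let $V\ne\{0\}$ be a linear subspace. Suppose that*

*(a) $H$ is not constant on any nonempty relatively open subset of a coset of $V$;*

*(b) if $\tilde\xi-\xi\in V$ and $H(\tilde\xi)=H(\xi)$, then $\nabla H(\tilde\xi)=\nabla H(\xi)$.*

*Then there is a subspace $W$ of codimension one in $V$ such that $H$ is invariant under translations by $W$ and strictly monotone on every line with direction in $V\setminus W$.*

**Proof.** *Lines.* Let $\phi(s)=H(\xi+sv)$ with $v\in V$. We claim that if $s_1<s_2$ and $\phi(s_1)=\phi(s_2)$, then $\phi$ is constant on $[s_1,s_2]$. Otherwise, after a change of sign, the mean value theorem gives $s_3\in(s_1,s_2)$ with $\phi(s_3)>\phi(s_1)$ and $\phi'(s_3)>0$. At the first $s_4>s_3$ with $\phi(s_4)=\phi(s_3)$ we have $\phi'(s_4)\le0$, contrary to (b).

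*Cosets.* Let $\Lambda$ be a nonempty level set $\{H=a\}$ within a coset of $V$. By the claim, $\Lambda$ is convex. By (a), it lies in an affine hyperplane $P$ of the coset. Thus $H-a$ has constant sign on each side of $P$. The two signs are opposite, as the claim shows when applied to a transversal line through a point of $\Lambda$. Hence $\Lambda=P$ by continuity.

Distinct level sets are disjoint, and therefore parallel. So for each $\xi$ there is a subspace $W(\xi)$ of codimension one in $V$, depending only on $\xi+V$, whose translates are the level sets of $H$ in $\xi+V$. On transversal lines $H$ is injective, hence strictly monotone.

*Independence of the coset.* In a given coset, (a) lets us choose $\xi^*$ and $v\in V$ with $\partial_vH(\xi^*)\ne0$. Let $\mathcal B\subset\mathbb R^n$ be an open ball about $\xi^*$ on which $\partial_vH\ne0$, and let $w\in W(\xi^*)$. For $\xi\in\mathcal B$ we have $v\notin W(\xi)$, so there is exactly one number $\sigma(\xi)$ with

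$$H(\xi+w+\sigma(\xi)v)=H(\xi).$$

By (b), the gradients of $H$ at these two points agree. The implicit function theorem therefore shows that $\sigma$ is $C^1$ and that

$$\partial_vH(\xi)\,\nabla\sigma(\xi)=\nabla H(\xi)-\nabla H(\xi+w+\sigma(\xi)v)=0.$$

Thus $\sigma\equiv\sigma(\xi^*)=0$, which means that $w\in W(\xi)$. Comparing dimensions, $W(\xi)=W(\xi^*)$ on the neighborhood $\mathcal B+V$ of the coset. So $W(\xi)$ is locally constant, hence constant. ■

**Theorem 3.1.** *Under (H), system (3) is observable for every input if and only if there are independent linear forms $\ell_1,\dots,\ell_n$ and $C^1$ functions $g_j:\mathbb R^j\to\mathbb R$, each strictly monotone in its last variable, such that for all $\xi\in\mathbb R^n$*

$$h(J(\xi))=g_1(\ell_1\xi),\qquad \ell_{j-1}J(\xi)=g_j(\ell_1\xi,\dots,\ell_j\xi)\quad(2\le j\le n).\tag{5}$$

**Proof.** *Sufficiency.* Let $x,\tilde x$ be solutions with the same input and output. Put $e=\tilde x-x$, $e^0=\tilde x^0-x^0$ and $w=F(\tilde x)-F(x)$. By (4), $w=k*e+Ee^0$. Lemma 2.1(ii) then gives, for every linear form $\ell$,

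$$\ell w\equiv0\quad\Longrightarrow\quad\ell e\equiv0\ \text{ and }\ \ell e^0=0.\tag{6}$$

Equality of the outputs and the first identity in (5) give $\ell_1w\equiv0$, so $\ell_1e\equiv0$. The second identity then gives $\ell_2w\equiv0$, and so on. Thus $\ell_je^0=0$ for all $j$, and $e^0=0$.

*Necessity.* We construct the forms one at a time, writing $H_1=h\circ J$ and $H_{j+1}=\ell_j\circ J$. Let $0\le m<n$, and suppose that independent forms $\ell_1,\dots,\ell_m$ have been found for which the first $m$ identities of (5) hold. Put $H=H_{m+1}$ and $V=\bigcap_{j\le m}\ker\ell_j$, with $V=\mathbb R^n$ if $m=0$.

If $w\in V$ and $H(\xi+w)=H(\xi)$, then $H_j(\xi+w)=H_j(\xi)$ for all $j\le m+1$. This says that

$$h(J(\xi+w))=h(J(\xi))\qquad\text{and}\qquad J(\xi+w)-J(\xi)\in V.\tag{7}$$

We claim that there is no nonempty relatively open set $U\subset V$ carrying a $C^1$ map $s:U\to\mathbb R^n$ such that

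$$H(s(w)+w)=H(s(w))\qquad\text{for all }w\in U.\tag{8}$$

Suppose that there is one. By (7), $b(w)=J(s(w)+w)-J(s(w))$ is a $C^1$ map from $U$ to $V$. Choose $w^0\in U\setminus\{0\}$. Since $E(0)=1$ and $k$ is integrable, the contraction principle gives $T>0$ and a continuous $w:[0,T]\to U$ with

$$w=Ew^0+k*b(w).$$

Define

$$x=J(s(w)),\qquad\tilde x=J(s(w)+w),\qquad u=c\,(s(w)-k*x).$$

Then $F(x)=k*x+u/c$ and $F(\tilde x)=F(x)+w=k*\tilde x+Ew^0+u/c$. Hence $x$ and $\tilde x$ solve (4) with the same input and with initial data $0$ and $w^0$. Their outputs agree by (7). This contradicts observability and proves the claim.

If condition (a) of Lemma 3.1 failed, a constant $s$ would satisfy (8) near $w=0$. If (b) failed at some pair $\xi^*,\xi^*+w^*$, the implicit function theorem applied to $H(\xi+w)-H(\xi)=0$ would give a map $\xi=s(w)$ satisfying (8) near $w^*$. So the lemma applies.

Choose $\ell_{m+1}$ with $V\cap\ker\ell_{m+1}=W$. It is independent of the earlier forms, and $H=g_{m+1}(\ell_1\xi,\dots,\ell_{m+1}\xi)$ with $g_{m+1}$ as required. ■

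**Remark 3.1.** Constructing an input that keeps two outputs equal is a device of the classical theory [4, 5]; see also [7, Appendix A]. The conclusion here differs from the classical one in two ways. The triangular object is $J$ rather than $f$, and the coordinates that make it triangular are linear.

### 3.2. Triangular Systems

We now compare (5) with the canonical form (2).

**Theorem 3.2.** *Let $f(x)=Ax+\varphi(x)$ with $\varphi$ triangular, let $h(x)=x_1$, and assume (H). System (3) is observable for every input if and only if*

$$\varphi(x)=\psi(x_1)+Nx$$

*for some function $\psi:\mathbb R\to\mathbb R^n$ and some constant matrix $N$.*

**Proof.** Suppose that $\varphi$ has this form, and let $G=F'(0)$. Take two solutions with the same input and output, and define $e,w$ as in the preceding proof. Then $Ce\equiv0$, and hence $w=Ge$.

If $CG^{-j}e\equiv0$, then $CG^{-j-1}w\equiv0$, and (6) gives $CG^{-j-1}e\equiv0$. Since $G$ is a polynomial in $G^{-1}$, we obtain $CG^je\equiv0$ for all $j\ge0$. The superdiagonal entries of $G$ equal $-1/c$ and the entries above them vanish, so $C,CG,\dots,CG^{n-1}$ are independent. Thus $e\equiv0$ and $e^0=w(0)=0$.

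Conversely, suppose that (5) holds. For $0\le j\le n$, put

$$V_j=\bigcap_{i\le j}\ker\ell_i,\qquad Z_j=\{x:x_1=\dots=x_j=0\},$$

with $V_0=Z_0=\mathbb R^n$. If $\tilde x-x\in V_{j-1}\cap Z_1$, the first $j$ identities of (5) give successively $\ell_iF(\tilde x)=\ell_iF(x)$ for $i=1,\dots,j$. Differentiating,

$$F'(x)(V_{j-1}\cap Z_1)\subset V_j\qquad(1\le j\le n).\tag{9}$$

Triangularity gives

$$F'(x)Z_{j+1}\subset Z_j,\qquad (F'(x)-F'(0))Z_j\subset Z_j\qquad(0\le j<n).\tag{10}$$

We show by downward induction that

$$V_j\cap Z_{n-j}=\{0\}\qquad(0\le j\le n).\tag{11}$$

This holds for $j=n$. Suppose that it holds for some $j\ge1$, and let $v\in V_{j-1}\cap Z_{n-j+1}$. By (9) and (10), $F'(0)v\in V_j\cap Z_{n-j}=\{0\}$, so $v=0$.

For $1\le j\le n-1$, the dimensions of $V_{j-1}$ and $Z_{n-j}$ add up to $n+1$. Choose $v_j\ne0$ in their intersection. By (11), $v_j\in Z_{n-j}\setminus Z_{n-j+1}$, so $v_1,\dots,v_{n-1}$ form a basis of $Z_1$. By (9), (10) and (11),

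$$(F'(x)-F'(0))v_j\in V_j\cap Z_{n-j}=\{0\}.$$

Therefore $\partial\varphi/\partial x_i$ is constant for every $i\ge2$, which is the assertion. ■

### 3.3. Companion Systems with a Single Input

For systems in companion form, a scalar input is enough to destroy observability, and hypothesis (H) is not needed.

**Theorem 3.3.** *Let $\phi:\mathbb R^n\to\mathbb R$ be real analytic and not the sum of a function of $x_1$ and a linear function. Then*

$$\mathcal D[x_j;x_j^0]=x_{j+1}\quad(j<n),\qquad\mathcal D[x_n;x_n^0]=\phi(x)+u,\qquad y=x_1\tag{12}$$

*is not observable for every input.*

**Proof.** Let $\mathcal A$ be the algebra of convergent real power series in $\tau=t^\alpha$. The integral $I^\alpha$ and the Caputo derivative $\partial$ map $\mathcal A$ into itself:

$$I^\alpha g(\tau)=\frac{\tau}{\Gamma(\alpha)}\int_0^1(1-s)^{\alpha-1}g(\tau s^\alpha)\,ds,\qquad\partial1=0,\qquad\partial\tau^i=\frac{\Gamma(i\alpha+1)}{\Gamma(i\alpha-\alpha+1)}\tau^{i-1}.$$

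They satisfy $\partial I^\alpha g=g$ and $I^\alpha\partial g=g-g(0)$.

If $\chi$ is real analytic near $(0,a_1,\dots,a_r)$, then

$$\partial^r\omega=\chi(\tau,\omega,\dots,\partial^{r-1}\omega),\qquad\partial^{i-1}\omega(0)=a_i\quad(1\le i\le r)\tag{13}$$

has a solution in $\mathcal A$. For $r=0$ this is trivial. For $r\ge1$, apply the contraction principle to the system $\omega_i=a_i+I^\alpha\omega_{i+1}$ $(i<r)$, $\omega_r=a_r+I^\alpha\chi$. We use bounded holomorphic functions on a small disc $|\tau|<\delta$, where $I^\alpha$ has norm at most $\delta/\Gamma(1+\alpha)$.

For $\omega\in\mathcal A$, put

$$x_j[\omega]=c^{j-1}\partial^{j-1}(\partial+\lambda)^{n-j}\omega,\qquad\vec\omega=(\omega,\partial\omega,\dots,\partial^{n-1}\omega).$$

Then $c\,\partial x_j=(\partial+\lambda)x_{j+1}$. Applying $I^\alpha$ and Lemma 2.1(i), we see that $x[\omega]$ satisfies the first $n-1$ equations of (12), with

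$$x_j^0=x_j(0)-x_{j+1}(0)/c.\tag{14}$$

The polynomials $p^{j-1}(p+\lambda)^{n-j}$ are linearly independent, so $x[\omega]=S\vec\omega$ for an invertible matrix $S$. Put $\Phi=\phi\circ S$ and $Z=\ker CS$.

If $\nabla\Phi$ were invariant under translations by $Z$, then $\nabla\phi$ would depend on $x_1$ only. By symmetry of the second derivatives, $\phi$ would then have the excluded form. So there is a largest index $m$ for which the $m$th partial derivative $\Phi_m$ is not invariant. Choose $a\in\mathbb R^n$ and $b\in Z$ with $\Phi_m(a+b)\ne\Phi_m(a)$.

By (13), there is $\zeta\in\mathcal A$ with $(\partial+\lambda)^{n-1}\zeta=0$ and $\partial^{i-1}\zeta(0)=b_i$ for $i<n$. Then $\vec\zeta(\tau)\in Z$. Also $\vec\zeta(0)=b$, because a vector of $Z$ is determined by its first $n-1$ entries. Thus $e=x[\zeta]$ satisfies $e_1\equiv0$ and $e(0)\ne0$.

Choose $e_n^0$ so that $g=\mathcal D[e_n;e_n^0]$ has $g(0)=\Phi(a+b)-\Phi(a)$. The Neumann series for $g=c(1+\lambda I^\alpha)^{-1}(e_n-e_n^0)$ shows that $g\in\mathcal A$. By the choice of $m$, the equation

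$$\Phi(\Omega+\vec\zeta(\tau))-\Phi(\Omega)=g(\tau),\qquad\Omega\in\mathbb R^n,$$

does not involve $\Omega_{m+1},\dots,\Omega_n$. The analytic implicit function theorem solves it near $(\tau,\Omega)=(0,a)$ in the form $\Omega_m=\chi(\tau,\Omega_1,\dots,\Omega_{m-1})$. Let $\omega$ solve (13) with this $\chi$ and $r=m-1$, and put $x=x[\omega]$.

For small $t$ we now have $\phi(x+e)-\phi(x)=\mathcal D[e_n;e_n^0]$. Hence $x$ and $x+e$ both solve (12) with the input $u=\mathcal D[x_n;0]-\phi(x)$, and their outputs agree. Their initial data differ by (14), since $e_1(0)=0$ and $e(0)\ne0$. ■

## 4. Two Auxiliary Inequalities

The observers of the next section are analyzed with the kernel $E$ as a weight. The first lemma shows that convolution with $k$ respects this weight. Put

$$\rho=\frac{k*E}{E},\qquad\mu=\begin{cases}1,&0<\alpha\le1/2,\\ 1/\sin\alpha\pi,&1/2<\alpha<1.\end{cases}$$

**Lemma 4.1.** *The function $\rho$ is continuous, $\rho(0)=0$, $\lim_{t\to\infty}\rho(t)=1$, and $0\le\rho\le\mu$.*

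**Proof.** Continuity, nonnegativity and the value at $0$ are clear. For $t>0$, let $z=\lambda t^\alpha$ and $Q=z^2+2zv\cos\alpha\pi+v^2$. The spectral representation of the Mittag-Leffler function [16] can be written as

$$E(t)=\frac{\sin\alpha\pi}{\alpha\pi}\int_0^\infty e^{-v^{1/\alpha}}\frac zQ\,dv.$$

Both $k*E$ and $-\lambda\,\partial E/\partial\lambda$ have the Laplace transform $\lambda s^{\alpha-1}/(s^\alpha+\lambda)^2$. Consequently

$$(k*E)(t)=\frac{\sin\alpha\pi}{\alpha\pi}\int_0^\infty e^{-v^{1/\alpha}}\frac zQ\cdot\frac{z^2-v^2}{Q}\,dv.$$

We have $|z^2-v^2|\le\mu Q$. For $\alpha\le1/2$ this follows from $Q\ge z^2+v^2$. For $\alpha>1/2$ it follows from the Cauchy–Schwarz inequality

$$|z^2-v^2|\sin\alpha\pi-2zv\cos\alpha\pi\le z^2+v^2.$$

Hence $\rho\le\mu$. To obtain the limit, multiply both integrals by $z$ and use dominated convergence, noting that $Q\ge z^2\sin^2\alpha\pi$. ■

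From now on the input is absorbed into the time dependence. We consider

$$\mathcal D[x;x^0]=Ax+\varphi(t,x),\qquad y=x_1,\tag{15}$$

where $\varphi$ is continuous and

$$|\varphi_j(t,x)-\varphi_j(t,\tilde x)|\le\kappa\max_{i\le j}|x_i-\tilde x_i|.\tag{16}$$

No smallness of $\kappa$ is assumed. Put

$$q=q(\kappa)=c(2+\mu)+\kappa+1.$$

Given a continuous scalar function $\eta$, a vector $\xi\in\mathbb R^n$ and a continuous $\mathbb R^n$-valued function $\delta$, define $X_j=X_j[\eta,\xi,\delta]$ by

$$X_1=\eta,\qquad X_{j+1}=\mathcal D[X_j;\xi_j]-\varphi_j(t,X_1,\dots,X_j)-\delta_j\quad(1\le j\le n).\tag{17}$$

We write $X[\eta,\xi]$ for the vector $(X_1,\dots,X_n)$ obtained with $\delta=0$. A function $x$ solves (15) with output $y$ exactly when $x=X[y,x^0]$ and $X_{n+1}[y,x^0,0]=0$.

**Lemma 4.2.** *Let $w=aE+b$ with constants $a,b\ge0$. Suppose that $|\eta-\tilde\eta|$, $E\|\xi-\tilde\xi\|$ and $\|\delta-\tilde\delta\|$ are at most $w$ on $[0,T]$. Then, on $[0,T]$,*

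$$|X_j[\eta,\xi,\delta]-X_j[\tilde\eta,\tilde\xi,\tilde\delta]|\le q^{j-1}w\qquad(1\le j\le n+1).$$

**Proof.** The case $j=1$ is assumed. By Lemma 4.1 and $k*1\le1$, we have $k*w\le\mu w$. If the estimate holds up to the index $j$, then (1), (16) and (17) bound the next difference by

$$\big(c(1+\mu)+\kappa\big)q^{j-1}w+(c+1)w\le q^jw.\qquad■$$

## 5. Mittag-Leffler Observers and Their Worst-Case Error

### 5.1. A High-Gain Observer without the Hurwitz Condition

Let $y_m$ be the measured signal, and consider the observer

$$\mathcal D[\hat x;\hat x^0]=A\hat x+\varphi(t,\hat x)+L\,(y_m-\hat x_1),\qquad L\in\mathbb R^n.\tag{18}$$

For $L_n\ne0$, put

$$\varepsilon=\frac{\max(1,|L_1|,\dots,|L_{n-1}|)}{|L_n|}.$$

**Theorem 5.1.** *Assume (16) and $\varepsilon\le1/(2q^n)$. For every continuous $y_m$ and every $\hat x^0$, equation (18) has a unique solution on every interval $[0,T]$. If $x$ solves (15) on $[0,T]$ and $|y_m-y|\le\nu$ there, then*

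$$\|\hat x(t)-x(t)\|\le2q^{n-1}\big(\|\hat x^0-x^0\|E(t)+\nu\big),\tag{19}$$

$$\|\hat x(t)-X[y_m,\hat x^0](t)\|\le2\varepsilon q^{2n-1}\big(\|\hat x^0-x^0\|E(t)+\nu\big).\tag{20}$$

**Proof.** Take $p=L_n(y_m-\hat x_1)$ as the unknown, and put

$$\eta_p=y_m-p/L_n,\qquad\delta_p=(L_1,\dots,L_{n-1},0)\,p/L_n.$$

Equation (18) is equivalent to

$$\hat x_j=X_j[\eta_p,\hat x^0,\delta_p]\quad(j\le n),\qquad p=X_{n+1}[\eta_p,\hat x^0,\delta_p].$$

By Lemma 4.2 with constant $w$, the last right-hand side is a contraction of $C[0,T]$ in the variable $p$, with constant $\varepsilon q^n\le1/2$. This proves existence and uniqueness.

Now let $w=\|\hat x^0-x^0\|E+\nu$. If $w\equiv0$, then $x$ solves (18), so $\hat x=x=X[y_m,\hat x^0]$. Otherwise let $P=\max_{[0,T]}|p|/w$. Compare $(\eta_p,\hat x^0,\delta_p)$ with $(y,x^0,0)$ in Lemma 4.2, using the weight $(1+\varepsilon P)w$. The index $n+1$ gives

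$$P\le q^n(1+\varepsilon P)\le q^n+P/2.$$

Hence $P\le2q^n$ and $\varepsilon P\le1$, and the indices $j\le n$ give (19). Comparison with $(y_m,\hat x^0,0)$, using the weight $\varepsilon Pw$, gives (20). ■

For $\nu=0$, inequality (19) says that (18) is a global Mittag-Leffler observer with $d=1$. Its constants do not depend on $L$, so neither the transient nor the effect of noise becomes unbounded as the gain increases. By (20), the infinite-gain limit exists and equals $X[y_m,\hat x^0]$.

**Corollary 5.1.** *Take the gains $L_j=K_j\theta^{-j}$ of [15]. If $K_n\ne0$, then (19) and (20) hold for all sufficiently small $\theta>0$, whatever the signs of the $K_j$. If $K_n=0$, the observer fails already for $\varphi=0$.*

**Proof.** If $K_n\ne0$, then $\varepsilon=O(\theta)$. If $K_n=0$ and $\varphi=0$, Lemma 2.1(i) gives $\hat x_n-x_n\equiv\hat x_n^0-x_n^0$. ■

**Remark 5.1.** The signs play no role because $\mathcal D$ is a bounded operator, so that a large gain acts through an implicit equation for $\hat x(t)$. The theorem concerns exact solutions of (18), and does not cover explicit discretizations of it.

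### 5.2. A Hyperplane of Indistinguishable States

The ambiguities found in Section 3 concern two solutions on a short interval. We now show that an ambiguity can last forever and involve all the unmeasured coordinates.

**Theorem 5.2.** *There is a constant $\bar\kappa\ge\kappa$, depending only on $n,\alpha,c,\kappa$, with the following property. Let $\varphi_1,\dots,\varphi_{n-1}$ be continuous and satisfy (16), let $y\in C[0,\infty)$, and let $a\in\mathbb R$. Then there is a continuous function $\varphi_n(t,x)$, with Lipschitz constant $\bar\kappa$ in $x$, such that:*

*(i) system (15) has a unique solution on $[0,\infty)$ for every initial datum;*

*(ii) every datum with $x_n^0=a$ produces the output $y$ on $[0,\infty)$;*

*(iii) at each time $t$, these solutions fill the hyperplane $\{x:x_1=y(t)\}$.*

**Proof.** Let $\xi$ range over $\{\xi_n=a\}$, and write $X=X[y,\xi]$. By (17),

$$X_{j+1}(t)=-cE(t)\xi_j+R_j(t,\xi_1,\dots,\xi_{j-1})\qquad(1\le j<n).\tag{21}$$

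By Lemma 4.2, $R_j$ has Lipschitz constant $q^jE(t)$ in $\xi$. Since it is continuous in $t$, it is jointly continuous.

Solving (21) successively shows that $\xi\mapsto(X_2,\dots,X_n)(t)$ is a bijection onto $\mathbb R^{n-1}$. Its inverse $\Xi(t,\cdot)$ is jointly continuous. Denoting differences by $\Delta$, we have

$$|\Delta\xi_j|\le\frac{\|\Delta X(t)\|}{cE(t)}+\frac{q^{n-1}}c\max_{i<j}|\Delta\xi_i|,$$

with no second term for $j=1$. By induction,

$$E(t)\|\Delta\xi\|\le c^{-1}(1+q^{n-1}/c)^{n-2}\,\|\Delta X(t)\|.\tag{22}$$

Define the continuous function

$$\phi(t,x_2,\dots,x_n)=\mathcal D\big[X_n[y,\xi,0];a\big](t),\qquad\text{evaluated at }\xi=\Xi(t,x_2,\dots,x_n).$$

By Lemma 4.2, applied with last nonlinearity zero, the expression on the right has Lipschitz constant $q^nE(t)$ in $\xi$. By (22), $\phi$ therefore has the Lipschitz constant

$$\kappa_1=q^nc^{-1}(1+q^{n-1}/c)^{n-2}\ge\kappa,$$

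uniformly in $t$. Put

$$L_n=2q(\kappa_1)^n,\qquad\varphi_n(t,x)=\phi(t,x_2,\dots,x_n)+L_n(y(t)-x_1),\qquad\bar\kappa=\kappa_1+L_n.$$

The resulting system has the form (18), with last nonlinearity $\phi$, gain $(0,\dots,0,L_n)$ and $y_m=y$. Theorem 5.1 gives (i). By the definition of $\phi$, each $X[y,\xi]$ with $\xi_n=a$ solves the system, which gives (ii). The bijectivity established above gives (iii). ■

### 5.3. Comparison with All Estimators

Fix $\varphi_1,\dots,\varphi_{n-1}$ as in Theorem 5.2, an initial guess $\hat x^0$, a radius $r>0$ and a constant $\kappa'\ge\bar\kappa$. A continuous function $\varphi_n(t,x)$ is called *admissible* if it has Lipschitz constant $\kappa'$ in $x$.

**Definition 5.1.** An *estimator* is any rule that assigns a function $\hat x$ to an admissible $\varphi_n$ and an exact output record $y\in C[0,\infty)$. Its *worst-case error* at time $t$ is the supremum of $\|\hat x(t)-x(t)\|$ over all admissible $\varphi_n$ and all solutions of (15) on $[0,\infty)$ with $\|x^0-\hat x^0\|\le r$. We denote by $\mathcal R^*(t)$ the infimum of this quantity over all estimators, and by $\mathcal R_L(t)$ its value for (18) with $y_m=y$. □

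An estimator thus knows the model exactly and may use future measurements. The next proof combines Theorem 5.2 with the standard half-diameter bound of optimal recovery [17].

**Theorem 5.3.** *In this setting, let $q'=q(\kappa')$ and $\varepsilon\le1/(2q'^{\,n})$. For every $t\ge0$,*

$$c\,r\,E(t)\le\mathcal R^*(t)\le q^{n-1}r\,E(t),\tag{23}$$

$$\mathcal R_L(t)\le\Big(\gamma+\frac{2\varepsilon\,q'^{\,2n-1}}c\Big)\mathcal R^*(t).\tag{24}$$

*Here $\gamma=2$ in general, and $\gamma=1$ if $\varphi_1,\dots,\varphi_{n-1}$ are affine in $(x_2,\dots,x_n)$ for each fixed $(t,x_1)$. The infinite-gain limit $X[y,\hat x^0]$ has worst-case error at most $\gamma\mathcal R^*(t)$. For $n=2$ one always has $\gamma=1$ and*

$$\mathcal R^*(t)=\frac{B(\alpha)}{1-\alpha}\;r\;E_\alpha\Big(-\frac{\alpha}{1-\alpha}t^\alpha\Big).$$

**Proof.** The vector $X[y,\xi]$ depends neither on $\varphi_n$ nor on $\xi_n$. Put

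$$\mathcal S_y(t)=\{X[y,\xi](t):\|\xi-\hat x^0\|\le r\},$$

$$D(t)=\sup_y\operatorname{diam}\mathcal S_y(t),\qquad M(t)=\sup_y\sup_{v\in\mathcal S_y(t)}\|v-X[y,\hat x^0](t)\|,$$

where $y$ ranges over $C[0,\infty)$.

Every solution under consideration satisfies $x(t)\in\mathcal S_y(t)$ for its own output $y$. So the estimator $X[y,\hat x^0]$ has worst-case error at most $M(t)$. By Lemma 4.2, $M(t)\le q^{n-1}rE(t)$.

On the other hand, apply Theorem 5.2 with $a=\hat x_n^0$. For each $y$, it gives one admissible $\varphi_n$ for which every point of $\mathcal S_y(t)$ is reached by a solution with output $y$ and $\|x^0-\hat x^0\|\le r$. An estimator returns the same answer for all these solutions, so $\mathcal R^*(t)\ge D(t)/2$. Taking $\xi_{n-1}=\hat x_{n-1}^0\pm r$ in (21) gives $D(t)\ge2crE(t)$. This proves (23).

Since $X[y,\hat x^0](t)\in\mathcal S_y(t)$, we have $M\le D$. In the affine case, $\xi\mapsto X[y,\xi](t)$ is affine. The set $\mathcal S_y(t)$ is then symmetric about $X[y,\hat x^0](t)$, and $M=D/2$. In both cases $M\le\gamma\mathcal R^*$. By (20),

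$$\mathcal R_L(t)\le M(t)+2\varepsilon q'^{\,2n-1}rE(t),$$

and the lower bound in (23) gives (24). For $n=2$, the function $\varphi_1$ does not involve $x_2$, and (21) gives $M=crE$. ■

**Remark 5.2.** For a system given by Theorem 5.2, the same two solutions yield the lower bound at all times. Hence no estimator for that system satisfies a Mittag-Leffler bound with $d>1$ for all data near the hyperplane $\{x_n^0=a\}$. For $n\ge3$, the lower bound in (23) remains valid when $x_1^0$ is also disclosed, since its proof varies only $\xi_{n-1}$.

Some lower bound on $\kappa'$ is necessary in Theorem 5.3. For planar systems with $\alpha\le1/2$, we can find the exact constant at which permanent ambiguity begins.

**Theorem 5.4.** *Let $n=2$. If (16) holds with $\kappa<c/2$, there is a time $T$, depending only on $\alpha$ and $\kappa/c$, such that the output of (15) on $[0,T]$ determines $x^0$. For $\alpha\le1/2$, there is a system with $\kappa=c/2$ in which two different solutions have the same output on $[0,\infty)$.*

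**Proof.** Let $e$ be the difference of two solutions with the same output on $[0,T]$. The first equation gives $e_2=\beta E$ with $\beta=-ce_1^0$. The second gives

$$c\,|\beta(1-\rho(t))-e_2^0|\le\kappa|\beta|\qquad(0\le t\le T).$$

If $\beta=0$, then $e^0=0$. If $\beta\ne0$, comparing $t=0$ with $t=T$ gives $\rho(T)\le2\kappa/c<1$. By Lemma 4.1, this is false for large $T$.

For $\alpha\le1/2$, take $\varphi_1=0$ and $\varphi_2=c(\tfrac12-\rho(t))x_2$. Since $0\le\rho\le1$, condition (16) holds with $\kappa=c/2$. By (1), $x=(0,E)$ is a solution with datum $(-1/c,1/2)$. It has the same output as the zero solution. ■

## 6. Conclusion

For ABC systems understood through their integral equation, triangular structure does not guarantee observability. With a full additive input and under hypothesis (H), observability for every input is characterized by (5). The only triangular systems that satisfy this condition are those that are linear up to output injection.

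For Lipschitz triangular systems, the high-gain observer converges anyway, because indistinguishable solutions approach each other at least at the rate of the kernel. Over the Lipschitz classes of Section 5.3, this ambiguity accounts for the worst-case error of the infinite-gain observer up to a factor of two, and for all of it in the affine case.

We have not classified general triangular systems with a single input, nor decided whether the factor two can be lowered.
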